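\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\fid}{fid}
\DeclareMathOperator{\runtime}{time}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}

\title{The Limiting Fidelity of Exact Greedy Decision Trees Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to explain a blackbox classifier is to grow a decision tree greedily on inputs drawn from a Gaussian mixture. Bastani, Kim, and Bastani showed that, under regularity assumptions, this tree converges to the \emph{exact greedy decision tree}, which is grown from exact Gini gains. We show that it is undecidable whether the exact greedy tree ever becomes a good explanation. We construct a fixed mixture of axis-aligned Gaussians and a family of blackboxes on which exact greedy splitting simulates a counter machine. The blackboxes are decision trees of one fixed shape, differ only in some rational thresholds, and agree with the same four-leaf tree on at least $99\%$ of inputs. If the machine halts, then the exact greedy tree eventually reaches $99\%$ fidelity; otherwise, its fidelity is at most $51\%$ at every size. Even on the instances where it succeeds, no computable function of the description length of the blackbox bounds the number of leaves needed to pass $51\%$. The same worst-case results hold for ReLU networks of a fixed architecture under a single Gaussian.
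\end{abstract}

\section{Introduction}

Random forests and neural networks are often audited through a decision tree trained to imitate them~\cite{craven,born,bkb}. Such an audit is informative only if the tree has high \emph{fidelity}, i.e., if it usually agrees with the blackbox. Since the blackbox can label any number of synthetic inputs, a shortage of labels need not limit fidelity.

Bastani, Kim, and Bastani~\cite{bkb} give an algorithm based on this observation. It models the inputs by a mixture of axis-aligned Gaussians and draws new samples at every node. Under regularity assumptions, they prove that its output converges to the \emph{exact greedy decision tree} as the number of samples grows. Their theorem leaves open how this limit relates to the blackbox. An unconditional guarantee is impossible, since greedy splitting is known to fail on parities~\cite{km}. One could still hope for two improvements: a test that identifies the blackboxes on which extraction succeeds, and a bound on the size of the tree when it does.

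We show that neither exists, even when the blackbox is itself a decision tree of constant size and the mixture is fixed and known. We give a family of such blackboxes, indexed by the inputs of a counter machine. The fidelity of the exact greedy tree stays at most $51\%$ for at least as many splits as the machine takes steps, and eventually reaches $99\%$ if the machine halts. Thus, no algorithm can tell the two outcomes apart. Furthermore, the size needed on successful instances has no computable bound in terms of the bit length of the thresholds, although four leaves suffice for $99\%$ fidelity. We prove the same result for ReLU networks of a fixed architecture under a single Gaussian.

The computation is carried out by the thresholds. Along one branch, the tree repeatedly shaves thin slabs off a box. Each cut affects the order and the positions of later cuts, and we show how to program this dependence. Our results concern exact Gini gains and specially constructed instances; we do not claim that they describe typical data.

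\paragraph{Related work.}
The closest lower bounds are for Boolean features. Parities force large greedy trees~\cite{km}, and Blanc, Lange, Qiao, and Tan~\cite{blqt} construct depth-$k$ targets on which impurity-based heuristics need depth $2^{\Omega(k)}$ under every balanced product distribution. Sample complexity lower bounds appear in~\cite{tkb}. On the Boolean cube, the dimension bounds the size of the tree; in contrast, our lower bound exceeds every computable function with the dimension held fixed. There has also been work on sufficient conditions for greedy trees to succeed, including weak learning~\cite{km}, additivity~\cite{sbv}, and sufficient impurity decrease~\cite{chi,mw}. Mazumder and Wang~\cite{mw} ask which conditions on the target are needed for CART to approximate it. For exact greedy trees on Gaussian mixtures, our result rules out any decidable condition that is both necessary and sufficient for reaching high fidelity. Finding a smallest tree is NP-hard even with queries~\cite{kst}, whereas a good tree is trivial to find on our instances.

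Other learning procedures are known to simulate computation, including $k$-means~\cite{rw}, online gradient descent~\cite{crw}, and replicator dynamics~\cite{afp}. We are not aware of such a result for greedy tree induction. We borrow the general idea of storing the memory of a machine in the real state of a dynamical system~\cite{moore,kcg}, as well as the classical devices of counter machines~\cite{minsky} and pebble automata~\cite{bh}.

\section{Problem Formulation}

Let $f$ be a blackbox with labels in $\{-1,+1\}$, and let $\cP$ be an input distribution with a density. The \emph{fidelity} of a tree $T$ is $\fid(T)=\Pr_{\cP}[T=f]$. Each node of an axis-aligned tree corresponds to a box $C$, which has \emph{mass} $m=\Pr[C]$, \emph{signed mass} $W=\E[f\cdot\I_C]$, and weighted Gini impurity $(m-W^2/m)/2$~\cite{cart}. A split compares one feature to a threshold and sends larger values to the right child. If the right child has mass $\pi m$ and signed mass $W'$, then the split decreases the impurity by its \emph{gain}
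\begin{align}
\label{eqn:gain}
G=\frac{(W'-\pi W)^2}{2m\pi(1-\pi)},
\end{align}
where $G=0$ if $\pi\in\{0,1\}$. The gain is continuous in the threshold and is at most $2m\pi(1-\pi)$, so every box has a best split.

Following~\cite{bkb}, the \emph{exact greedy decision tree} $T_k^*$ is obtained from a single leaf in $k-1$ iterations. Each iteration performs a split of largest gain among all leaves, and the process stops if that gain is zero. Leaves receive majority labels. Our results hold for every way of breaking ties.

We use two elementary facts. First, if a leaf misclassifies mass $e$ under its majority label, then its impurity lies in $[e,2e]$. Second, every leaf that has a split of positive gain is eventually split, since the gains of all performed splits sum to at most $1/2$.

A \emph{two-counter machine} is a finite program acting on two nonnegative integers. An instruction increments a counter, or branches on whether a counter is zero and decrements it if not, or halts. By Minsky's theorem~\cite{minsky}, there is a machine $\cM$ for which it is undecidable, given $w\in\mathbb{N}$, whether $\cM$ halts from counter values $(w,0)$. We fix $\cM$, and let $\runtime(w)\in\mathbb{N}\cup\{\infty\}$ be the number of instructions it executes before halting. We write $[d]=\{1,\dots,d\}$, and use $|\cdot|$ for the maximum norm.

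\section{Hard Instances for Decision Tree Extraction}

We first outline the instances, and then state what we prove about them.

\paragraph{Blackbox.}
The features are $x=(x_0,\dots,x_d)$, $y=(y_1,y_2)$, and an auxiliary vector $z$. The \emph{corner} is $\cK=\{x\mid x_j<0\text{ for all }j\}$. Given a fixed classifier $g$ and positive numbers $\alpha=(\alpha_0,\dots,\alpha_d)$, let
\begin{align*}
f_\alpha(x,y,z)=
\begin{cases}
+1&\text{if }x_j\le-\alpha_j\text{ for some }j,\\
g(x,y,z)&\text{otherwise, if }x\in\cK,\\
\sign(y_1y_2)&\text{otherwise.}
\end{cases}
\end{align*}
Only $\alpha$ depends on the input $w$ of the machine.

\paragraph{Input distribution.}
The distribution $\cP$ puts almost all of its mass on $\{x\ge0\}$, where $f_\alpha$ is a parity that no single split can detect. The program of $\cM$ is stored in the conditional mean of $g$ on the corner. We can place it in either the distribution or the blackbox.

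\begin{definition}
A pair $(\cP,g)$ has \emph{tree type} if $\cP$ is a finite mixture of axis-aligned Gaussians with algebraic parameters and $g=\sign(z_1z_2)$. It has \emph{network type} if $\cP$ is one Gaussian with integer mean and identity covariance, and $f_\alpha$ is computed almost everywhere by thresholding a ReLU network of fixed architecture with algebraic parameters, in which $\alpha$ enters only through the biases.
\end{definition}

For tree type, $f_\alpha$ is an axis-aligned decision tree with $5d+9$ leaves, up to a null set. In both cases, $(\cP,g)$ has a finite description, so it cannot hide uncomputable information.

\paragraph{Exact greedy decision tree.}
We follow the \emph{main branch}, which starts at the root and passes to the right child after each best split. After $d+1$ splits, it reaches the box $C(\alpha)$, where
\begin{align*}
C(a)=\{(x,y,z)\mid x_j>-a_j\text{ for all }j\}.
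\end{align*}
It then proceeds in rounds, each of which multiplies every \emph{offset} $a_j$ by approximately the same constant $\theta<1$. The offsets are nearly equal at the start of a round, and their small differences encode the configuration of $\cM$. These differences decide the order of the cuts, and the order decides the next differences. Meanwhile, a split on $y_1$ competes with these cuts. It wins only after $\cM$ halts, at which point it exposes the parity.

\paragraph{Theoretical results.}
Proofs are in Appendices~\ref{sec:main} and~\ref{sec:technical}.

\begin{theorem}
\label{thm:main}
Fix $\epsilon\in(0,1/4)$ and either type. There exist a pair $(\cP,g)$ of that type and a computable map $w\mapsto\alpha(w)\in\mathbb{Q}_{>0}^{d+1}$ such that, for every $w$, the following hold for the blackbox $f_{\alpha(w)}$:
\begin{enumerate}
\item[(a)] The four-leaf tree $\sign(y_1y_2)$ has fidelity at least $1-\epsilon$.
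\item[(b)] We have $\fid(T_k^*)\le1/2+\epsilon$ for every $k\le\runtime(w)$.
\item[(c)] If $\runtime(w)<\infty$, then $\fid(T_k^*)\ge1-\epsilon$ for all sufficiently large $k$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:main}
For these instances:
\begin{enumerate}
\item[(a)] No algorithm, given $\alpha(w)$, distinguishes $\lim_k\fid(T_k^*)\le1/2+\epsilon$ from $\lim_k\fid(T_k^*)\ge1-\epsilon$.
\item[(b)] Let $\ell(w)$ be the bit length of $\alpha(w)$. For every computable $\mathsf{B}:\mathbb{N}\to\mathbb{N}$, there are infinitely many $w$ such that $\lim_k\fid(T_k^*)\ge1-\epsilon$, but $\fid(T_k^*)\le1/2+\epsilon$ for all $k\le\mathsf{B}(\ell(w))$.
\end{enumerate}
\end{corollary}

\section{Discussion}

\paragraph{Estimated trees.}
The guarantee in~\cite{bkb} is that the extracted tree is $(\epsilon,\delta)$-exact, i.e., with probability at least $1-\delta$, it agrees with the exact greedy tree on mass at least $1-\epsilon$. On our instances, any algorithm that is $(\epsilon,\delta)$-exact for $T_k^*$ with $k\le\runtime(w)$ has fidelity at most $1/2+2\epsilon$ with that probability, however it samples. We make no claim about runs with too few samples to track $T_k^*$.

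\paragraph{Order of growth.}
The failure does not come from the rule that stops at zero gain, since every split in the simulation has positive gain. It also does not come from the order in which leaves are expanded. Our proof applies unchanged to trees grown level by level, with depth in place of $k$.

\paragraph{Role of the mixture.}
The two types cannot be combined. Suppose that $\cP$ is one axis-aligned Gaussian and $f$ is an axis-aligned tree or forest. Between consecutive thresholds of $f$, the signed mass $W'$ is affine in $\pi$. Hence, (\ref{eqn:gain}) is convex in $\pi$ there, and it cannot be a positive constant. Every performed split therefore uses a threshold of $f$; this is the boundary point principle of Fayyad and Irani~\cite{fi}. If $f$ has $s_j$ thresholds on feature $j$, then the greedy tree stops with at most $\prod_j(s_j+1)$ leaves. Thus, passing from one Gaussian to a mixture turns an explicit size bound into the absence of any computable one.

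\section{Conclusion}

We have shown that exact greedy splitting can run an arbitrary counter machine, and that the outcome can determine whether the extracted tree explains the blackbox. Our construction uses large constants and exact algebraic relations between parameters. It remains open how few features and mixture components suffice, and in particular whether two components are enough when the blackbox is a decision tree.

\appendix

\section{Proofs of Main Results}
\label{sec:main}

\subsection{Proof Overview}

The slabs removed along the main branch have small total mass, so we can ignore how the tree grows inside them. To control the main branch, we first encode $\cM$ as a system of particles on a line, where the velocity of each particle depends on which particles lie to its left. We then show that the offsets follow this system on a logarithmic scale. The main difficulty is that the simulation is approximate and may run forever. We make its errors decay geometrically faster than the quantities that carry the data, so that their total effect is small.

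Throughout, $\delta=\epsilon/5$. A \emph{trim} is a split of positive gain on some $x_j$ at a negative threshold. An \emph{exit} is a split of positive gain on $y_1$ at a threshold $t$ satisfying $|\Pr[y_1>t]-1/2|\le\delta$. We call $\cP$ \emph{regular} if $x,y_1,y_2$ are mutually independent, $y_1$ and $y_2$ are symmetric about zero, and $\Pr[x\ge0]\ge1-\delta$.

\begin{lemma}
\label{lem:main}
For either type, there exist $(\cP,g)$ with $\cP$ regular and a computable map $w\mapsto\alpha(w)\in\mathbb{Q}_{>0}^{d+1}$ such that the first $\runtime(w)$ splits on the main branch of $f_{\alpha(w)}$ are trims. If $\runtime(w)<\infty$, then the branch begins with finitely many trims followed by an exit.
\end{lemma}

\subsection{Proof of Main Theorem}

We deduce Theorem~\ref{thm:main} from Lemma~\ref{lem:main}. Part (a) holds because $f_\alpha=\sign(y_1y_2)$ on $\{x\ge0\}$.

\paragraph{Low fidelity before halting.}
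If $k\le\runtime(w)$, then all splits on the main branch of $T_k^*$ are trims, so one leaf contains all of $\{x\ge0\}$. The two labels are equally likely on this set. Hence, the error is at least $(1-\delta)/2$, which proves (b).

\paragraph{High fidelity after halting.}
Trims and exits have positive gain, so they are eventually performed. Suppose that the exit splits the box $C$ at $y_1=t$. Consider splitting both children at $y_2=0$ and predicting $\sign((y_1-t)y_2)$. This prediction is correct whenever $x\ge0$ and $y_1$ is not between $0$ and $t$. It therefore misclassifies mass at most $2\delta$, so the four boxes have total impurity at most $4\delta$.

Each child eventually receives a best split, unless all of its splits have zero gain. In either case, the greedy tree does at least as well as the splits at $y_2=0$. Later splits cannot increase impurity, so the error inside $C$ is eventually at most $4\delta$. The mass outside $C$ is at most $\delta$, which proves (c).

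\paragraph{Proving Corollary~\ref{cor:main}.}
The limits exist because splitting never decreases fidelity. An algorithm for (a) would decide whether $\cM$ halts on $w$. If (b) failed, then $\runtime(w)<\mathsf{B}(\ell(w))$ for all but finitely many halting inputs, which would also make halting decidable. \qed

\subsection{Proof of Main Lemma}

We use two lemmas, which are proved in Appendix~\ref{sec:technical}. A \emph{velocity table} assigns a rational number $v(i,S)\in[-3,1]$ to each $i\in[d]$ and $S\subseteq[d]\setminus\{i\}$. It moves $d$ particles according to
\begin{align*}
X_i(n+1)=X_i(n)+v(i,S_i(n)),\qquad S_i(n)=\{j\mid X_j(n)<X_i(n)\}.
\end{align*}

\begin{lemma}
\label{lem:particles}
There exist $d$, $\gamma>0$, a velocity table, and a computable map $w\mapsto X(0)\in\mathbb{Q}^d$ with $|X(0)|\le w+1$, such that:
\begin{enumerate}
\item[(a)] Distinct particles are always at least $\gamma$ apart.
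\item[(b)] All velocities at times $n<\runtime(w)$ are at least $-1$.
\item[(c)] If $\runtime(w)<\infty$, then particle $1$ has velocity $-3$ at all sufficiently large times.
\end{enumerate}
\end{lemma}

Given a velocity table and $\theta\in(0,1)$, define
\begin{align*}
\lambda=\theta^{1/20},\qquad\mu(i,S)=\lambda^{12+v(i,S)}.
\end{align*}
For $S\subseteq[d]$, let $p^S\in\R^{d+1}$ have coordinate $\theta$ at indices in $S$ and $1$ elsewhere. A \emph{state} $(S,u,\xi)$, where $u>0$ and $\xi\in\R^d$, represents the box $C(a)$ with
\begin{align*}
a_j=u\,p_j^S\,(1+\xi_j),\qquad\text{where }\xi_0=0.
\end{align*}
Thus, $u=a_0$ is the scale, $S$ records the features already cut in this round, and $\xi$ holds the data. We write $\omega=u+|\xi|^2$.

\begin{lemma}
\label{lem:splits}
For every velocity table and either type, there exist an algebraic $\theta\in(0,1)$, a pair $(\cP,g)$ with $\cP$ regular, and $c>0$ such that the following hold for $f_\alpha$ whenever $|\alpha|\le c$.
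\begin{enumerate}
\item[(a)] The main branch begins with $d+1$ trims that lead to $C(\alpha)$.
\item[(b)] Let $(S,u,\xi)$ represent a box contained in $C(\alpha)$. Suppose that $0<\xi_j\le c$ for all $j\in[d]$, and that $\omega\le c|\xi_j-\xi_l|$ for all distinct $j,l\in\{0,\dots,d\}\setminus S$. Let $i\in\{0,\dots,d\}\setminus S$ maximize $\xi_i$. Then, every best split is either an exit or a trim on $x_i$. The trim leads to the state
\begin{align*}
\begin{cases}
(S\cup\{i\},u,\xi')\text{, where }\xi_i'=\mu(i,S)\xi_i+O(\omega)\text{ and }\xi_j'=\xi_j\text{ for }j\ne i,&\text{if }i\ne0,\\
(\varnothing,\;u(\theta+O(\omega)),\;\xi+O(\omega))&\text{if }i=0.
\end{cases}
\end{align*}
\item[(c)] In (b), the split is a trim if $\xi_1^2/u\le c$, and an exit if $\xi_1^2/u\ge1/c$.
\end{enumerate}
The implied constants do not depend on $\alpha$ or on the state.
\end{lemma}

Note that $i=0$ exactly when $S=[d]$. We apply Lemma~\ref{lem:splits} to the table from Lemma~\ref{lem:particles}, and proceed in three steps.

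\paragraph{Step 1: Choosing $\alpha(w)$.}
Let $J$ be a large integer independent of $w$, and set
\begin{align*}
\eta=4^{-J(w+1)},\qquad\Lambda=\lambda^{-(w+1)},\qquad\kappa=\eta^{1/2}\Lambda^3=(2^{-J}\lambda^{-3})^{w+1}.
\end{align*}
Increasing $J$ makes $\kappa$ arbitrarily small, uniformly in $w$. The \emph{ideal values} in round $n$ are
\begin{align*}
\bar u(n)=\eta^{3/2}\lambda^{20n},\qquad\bar\xi_i(n)=\eta\lambda^{12n+X_i(n)}.
\end{align*}
They satisfy $\bar u(n+1)=\theta\bar u(n)$ and $\bar\xi_i(n+1)=\mu(i,S_i(n))\bar\xi_i(n)$. Since velocities lie in $[-3,1]$, we have $\eta\Lambda^{-1}\lambda^{13n}\le\bar\xi_i(n)\le\eta\Lambda\lambda^{9n}$. In particular, all ideal values are at most $\kappa$, and
\begin{align}
\label{eqn:summable}
\frac{\bar u(n)+|\bar\xi(n)|^2}{\min_{i\in[d]}\bar\xi_i(n)}\le\eta^{1/2}\Lambda\lambda^{7n}+\eta\Lambda^3\lambda^{5n}\le2\kappa\lambda^{5n}.
\end{align}
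Set $\alpha_0=\eta^{3/2}$ and $\alpha_i=\alpha_0(1+\xi_i)$, where $\xi_i$ is rational and $|\log(\xi_i/\bar\xi_i(0))|\le\eta$. Since $\lambda$ is algebraic, these rational numbers can be computed from $w$. For small $\kappa$, Lemma~\ref{lem:splits}(a) shows that the main branch reaches the state $(\varnothing,\alpha_0,\xi)$. Round $0$ starts there, and each later trim on $x_0$ ends a round.

\paragraph{Step 2: Tracking the particles.}
Let $\gamma'=\min\{1,\gamma\log(1/\lambda)/4\}$. In round $n$, compare $u$ to $\bar u(n)$, compare $\xi_i$ to $\bar\xi_i(n)$ for $i\in[d]\setminus S$, and compare $\xi_i$ to $\bar\xi_i(n+1)$ for $i\in S$. The \emph{error} of the state is the largest absolute logarithm of these ratios. We claim that, until an exit occurs, the ratios are positive, the error is at most $\gamma'$, and $S$ consists of the $|S|$ leftmost particles at time $n$.

The initial error is at most $\eta\le\kappa$. Suppose that the claim holds up to the current state. If $i,j\in[d]\setminus S$ and $X_i(n)<X_j(n)$, then
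\begin{align*}
\xi_j/\xi_i\le\lambda^\gamma e^{2\gamma'}\le\lambda^{\gamma/2}.
\end{align*}
Thus, the values $\xi_j$ with $j\notin S$, including $\xi_0=0$, are separated by a constant multiple of $\min_i\bar\xi_i(n)$. By (\ref{eqn:summable}), the hypotheses of Lemma~\ref{lem:splits}(b) hold for small $\kappa$. If $S\ne[d]$, then the selected index $i$ is the leftmost particle outside $S$, so $S=S_i(n)$. A trim therefore applies the ideal update, apart from the $O(\omega)$ terms. The same is true when $S=[d]$.

By (\ref{eqn:summable}), these terms preserve positivity and increase the error by $O(\kappa\lambda^{5n})$. A round has $d+1$ trims, so the accumulated error is at most
\begin{align*}
\kappa+(d+1)\sum_{n\ge0}O(\kappa\lambda^{5n})=O(\kappa),
\end{align*}
with a constant independent of $w$. This is less than $\gamma'$ for large $J$, completing the induction.

\paragraph{Step 3: Timing the exit.}
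If $n<\runtime(w)$, then $X_1(n)\ge-(w+1)-n$. Throughout round $n$, we then have
\begin{align*}
\frac{\xi_1^2}{u}\le e^3\,\frac{\eta^2\Lambda^2\lambda^{22n}}{\eta^{3/2}\lambda^{20n}}\le e^3\kappa\le c.
\end{align*}
By Lemma~\ref{lem:splits}(c), the first $\runtime(w)$ rounds consist of trims.

Now suppose that $\runtime(w)<\infty$ and that no exit occurs. Then, Step 2 applies to every round. For large $n$, the quantity $X_1(n)+3n$ is constant, so $\xi_1^2/u$ is at least a positive constant, depending on $w$, times $\lambda^{18n}/\lambda^{20n}$. This ratio tends to infinity, contradicting Lemma~\ref{lem:splits}(c). \qed

\section{Proofs of Technical Lemmas}
\label{sec:technical}

We first prove Lemma~\ref{lem:particles}. For Lemma~\ref{lem:splits}, we design a polynomial $F$, make it the leading term of the signed mass of $C(a)$, and then compare all possible splits.

\subsection{Proof of Universality of the Particle System}

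\paragraph{A walker with three pebbles.}
Place one pebble permanently at $0$ and two others at the values of the counters. A finite-state walker moves on $\frac12\mathbb{Z}$ in steps of $\pm\frac12$, and its state records whether it is at an integer. At a non-integer, its next state and step may depend on which pebbles lie to its left. At an integer, they depend only on its state, which may also command a specified pebble at that integer to move by $\pm1$.

The walker starts each instruction of $\cM$ at $\frac12$, where a counter is zero exactly if its pebble lies to the left. To change a counter, it walks right until that pebble lies to its left, steps back onto the pebble, and issues the command while stepping left. It then walks left until the permanent pebble lies to its right, and returns to $\frac12$. If no counter changes, it steps right and back. Each instruction takes a finite, positive number of steps. When $\cM$ halts, the walker enters a special state in which it moves by $-3$ forever.

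\paragraph{Encoding by particles.}
Number the states $0,\dots,Q-1$, where $Q\ge2$. Let $d=Q+3$ and $\gamma=1/(4Q+8)$. Three particles represent the pebbles, displaced from their integer positions by $0$, $\gamma$, and $2\gamma$. Particles $1,\dots,Q$ represent the walker. In state $\sigma$, particle $i$ has \emph{rank} $r=(i+\sigma)\bmod Q$. It is displaced from the position of the walker by $-\gamma$ if $r=0$, and by $(r+2)\gamma$ otherwise. All displacements have absolute value less than $1/4$, and all positions are distinct multiples of $\gamma$. This gives (a) and $|X(0)|\le w+1$.

\paragraph{Defining the table.}
We check that each particle can determine its velocity from the set of particles to its left. A walker particle obtains its rank, and hence the state, by counting the walker particles in this set. When the walker is at a non-integer, the set also shows which pebbles lie to its left. Thus, the particle knows its next displacement and the step of the walker.

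A pebble has exactly one walker particle to its left if the walker is at the same integer, and has $0$ or $Q$ otherwise. In the first case, that particle has rank $0$, so its identity reveals the state and any command. These rules define $v$, with unused entries set to $0$. Before halting, walker particles move by at most $3/4$ and pebbles by at most $1$, which gives (b). The special state gives (c). \qed

\subsection{Proof of Existence of the Polynomial}

Let $N=8d$, let $q$ be an even integer, and let $D=Nq+d+1$. Define $\theta\in(0,1)$ by
\begin{align}
\label{eqn:theta}
2D(1-\theta)\theta^{D-1}=1-\theta^D.
\end{align}
Equivalently, $\sum_{j=0}^{D-1}\theta^{-j}=2D$, so $\theta$ is unique and algebraic. Viewing this sum as a Riemann sum shows that $D\log(1/\theta)\to\tau_0$ as $q\to\infty$, where $\tau_0\approx1.256$ is the positive solution of $e^\tau=1+2\tau$.

Write $b^{i\to s}$ for the vector $b$ with coordinate $i$ replaced by $s$. Given a polynomial $F$, define its \emph{score}
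\begin{align*}
\Gamma_i(b,s)=\frac{(F(b)-F(b^{i\to s}))^2}{b_i-s},
\end{align*}
which is again a polynomial. Let $\Gamma^*=(1-\theta^D)^2/(1-\theta)$, and set $\mu(0,S)=1$.

\begin{lemma}
\label{lem:poly}
For all sufficiently large even $q$, there is a homogeneous polynomial $\Psi$ of degree $N$ with algebraic coefficients such that
\begin{align}
\label{eqn:F}
F(a)=\Big(\prod_{j=0}^da_j\Big)\Big(\sum_{j=0}^da_j^{Nq}+\Psi(a_0^q,\dots,a_d^q)\Big)
\end{align}
satisfies the following for every $S\subseteq[d]$ and $p=p^S$.
\begin{enumerate}
\item[(a)] The maximum of $\Gamma_i(p,s)$ over $i\in\{0,\dots,d\}$ and $s\in[0,p_i]$ is $\Gamma^*$. It is attained exactly when $i\notin S$ and $s=\theta$, and $\partial_s^2\Gamma_i<0$ at these points.
\item[(b)] Let $i\notin S$ and $b_j=p_j(1+\xi_j)$, where $\xi_0=0$ and $|\xi|$ is small. The maximizer and the maximum of $\Gamma_i(b,\cdot)$ near $\theta$ are, respectively,
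\begin{align*}
\theta(1+\mu(i,S)\xi_i)+O(|\xi|^2)\qquad\text{and}\qquad\Gamma^*(1+(2D-1)\xi_i)+O(|\xi|^2).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
We prescribe $F$ to second order at finitely many points, and show that this can be done with $\Psi$ small.

\paragraph{Step 1: Local models.}
Define
\begin{align*}
\beta=D\theta^{D-2}\big(2(D-1)(1-\theta)-\theta\big),\qquad\beta_{i,S}=\frac{\beta\,(1/\mu(i,S)-1)}{4(1-\theta)}.
\end{align*}
As $q\to\infty$, we have $\beta/D\to e^{-\tau_0}(2\tau_0-1)>0$. Since $\theta\le\mu(i,S)\le1$, we also have $0\le\beta_{i,S}\le\beta/(4\theta)=O(q)$. For $p\in\{1,\theta\}^{d+1}$, let $F_p(a)=\sum_ja_j^D$ if $p_0=\theta$, and let
\begin{align*}
F_p(a)=\sum_{j=0}^da_j^D+\sum_{i\in S}\beta_{i,S\setminus\{i\}}\,a_0^{D-2}(a_i-\theta a_0)^2\qquad\text{if }p=p^S.
\end{align*}
Each $F_p$ is homogeneous of degree $D$, and has the same value and gradient at $p$ as $\sum_ja_j^D$. The only two of these points on a common ray are $(1,\dots,1)$ and $(\theta,\dots,\theta)$, and their models coincide.

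\paragraph{Step 2: Interpolation.}
Put $r_j=a_j^q$. The polynomial (\ref{eqn:F}) agrees with $F_p$ to second order at $p$ if $\Psi$ agrees to second order, at the corresponding point, with
\begin{align*}
\Psi_p(r)=\frac{F_p(a)}{\prod_ja_j}-\sum_jr_j^N.
\end{align*}
This function is homogeneous of degree $N$ in $r$, so it suffices to work on the slice $r_0=1$. There, the relevant points lie in the grid $\{\theta^q,1,\theta^{-q}\}^d$, and $\theta^q\to e^{-\tau_0/N}\in(0,1)$.

All derivatives of $\Psi_p$ of order at most two are $O(1/q)$ at its grid point. Indeed, the power sum contributes $\sum_jr_j^N(\prod_l(r_j/r_l)^{1/q}-1)$, which has this property. Each remaining term has zero value and gradient there, and its second derivatives are $O(q)\cdot O(1/q^2)$ because $\partial a_i/\partial r_i=O(1/q)$.

Tensor-product Hermite interpolation gives a unique polynomial of degree at most $8$ in each of $r_1,\dots,r_d$ with prescribed derivatives of order at most two in each variable on the grid. Prescribe the derivatives just described, and set all other data to zero. The interpolant has total degree at most $8d=N$, so it homogenizes to a polynomial $\Psi$ of degree $N$. Its coefficients are algebraic, since the nodes and data are. They are $O(1/q)$, since the three nodes converge to distinct limits.

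\paragraph{Step 3: Global maxima.}
Let $p=p^S$, and substitute $s=p_ie^{-\tau/D}$. Let $h_i=e^{-\tau_0}$ if $i\in S$, and $h_i=1$ otherwise. By (\ref{eqn:F}) and Step 2, as $q\to\infty$,
\begin{align*}
F(p)-F(p^{i\to s})\to h_i(1-e^{-\tau}),\qquad D(p_i-s)\to\tau,
\end{align*}
locally uniformly for complex $\tau$. Both expressions vanish at $\tau=0$. Hence,
\begin{align*}
\frac{\Gamma_i(p,s)}{D}\to h_i^2\,\frac{(1-e^{-\tau})^2}{\tau},
\end{align*}
together with all derivatives, on compact subsets of $[0,\infty)$. The derivative of the limit has the sign of $1+2\tau-e^\tau$, so the limit has a unique maximum at $\tau_0$, with negative second derivative.

Large values of $\tau$ cannot compete. The polynomial $F$ is bounded on $[0,1]^{d+1}$ uniformly in $q$. For fixed $\tau_1$ and large $q$, we have $D(p_i-s)\ge\tau_1/2$ whenever $\tau\in[\tau_1,\infty]$. Thus, $\Gamma_i/D=O(1/\tau_1)$ on this range, and we may take $\tau_1$ large.

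For large $q$, it follows that every $i\in S$ has a strictly smaller maximum than every $i\notin S$. For $i\notin S$, the maximizer is the unique critical point in a fixed neighborhood of $\tau_0$, and it is nondegenerate. Where the score is positive, its critical points are the zeros of
\begin{align*}
\mathcal{E}(b,s)=2(b_i-s)\,\partial_iF(b^{i\to s})-F(b)+F(b^{i\to s}).
\end{align*}
At $p$ and $p^{i\to\theta}$, the value and gradient of $F$ are those of $\sum_ja_j^D$. So $\Gamma_i(p,\theta)=\Gamma^*$, and $\mathcal{E}(p,\theta)=0$ by (\ref{eqn:theta}). Since $D\log(1/\theta)\to\tau_0$, the maximizer is $\theta$. This proves (a).

\paragraph{Step 4: First-order behavior.}
Now fix $q$. For the power sum alone, $\mathcal{E}$ equals $2D(b_i-s)s^{D-1}-b_i^D+s^D$, whose linearization at $(b_i,s)=(1,\theta)$ is $\beta(s-\theta b_i)$. The added squares affect the linearization only through $\partial_iF(b^{i\to s})$. If $i\ne0$, then the model at $p^{S\cup\{i\}}$ adds $2\beta_{i,S}(s-\theta)$ to this derivative. If $i=0$, nothing is added, and $\beta_{0,S}=0$. Thus, the linearization of $\mathcal{E}$ is
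\begin{align*}
\beta(s-\theta b_i)+4(1-\theta)\beta_{i,S}(s-\theta)=\beta\Big(\frac{s-\theta}{\mu(i,S)}-\theta\xi_i\Big).
\end{align*}
The implicit function theorem gives the stated maximizer. Finally, since $\partial_s\Gamma_i=0$ at the maximizer, the gradient of the maximum with respect to $b$ depends only on the values and gradients of $F$ at $p$ and $p^{i\to\theta}$. It is therefore the same as for the power sum, whose corresponding critical value is $\Gamma^*b_i^{2D-1}$. This proves (b).
\end{proof}

\subsection{Proof of Realizability with Gaussian Inputs}

Fix a large even $q$ and the polynomial $F$ from Lemma~\ref{lem:poly}. The gain of $y_1$ will be governed by
\begin{align*}
R(a)=\Big(\prod_{j=0}^da_j\Big)\,a_0^{Nq-9\nu+4}\big[(a_1^2-a_0^2)(a_1^2-\theta^2a_0^2)\big]^{2\nu-1},
\end{align*}
where $\nu=2$ for tree type and $\nu=1$ for network type. This polynomial is homogeneous of degree $D-\nu$. Below, $a\le\alpha$, so the restriction of $f=f_\alpha$ to $C(a)$ does not depend on $\alpha$.

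\begin{lemma}
\label{lem:realize}
For either type, there is a pair $(\cP,g)$ with $\cP$ regular such that:
\begin{enumerate}
\item[(a)] The $x_j$ are i.i.d.\ with a positive analytic density $\rho$. Each coordinate of $z$ is independent of $x$, and $y_2$ is independent of $(x,y_1,z)$.
\item[(b)] We have $\E[f\cdot\I_{C(a)}\mid y_1]=W(a)+V(a)\psi(y_1)$. Here, $W$ and $V$ are analytic near $0$, and for constants $c_1,c_2>0$,
\begin{align*}
W(a)=c_1F(a)+O(|a|^{D+1}),\qquad V(a)=c_2R(a)+O(|a|^D).
\end{align*}
The function $\psi$ is odd, $|\psi|\le1$, and $\chi=\E[\psi(y_1)\sign(y_1)]$ satisfies $\chi^2/(1+\chi^2)\ge1/2-\delta$.
\item[(c)] Every split of $C(a)$ on $y_2$ or on a coordinate of $z$ has gain $O(|a|^{2D})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_F=\partial_0\cdots\partial_dF$ and $h_R=\partial_0\cdots\partial_dR$, which are homogeneous of degrees $Nq$ and $Nq-\nu$. Since $F$ and $R$ are divisible by $\prod_ja_j$, they are the integrals of $h_F$ and $h_R$ over $\prod_j(0,a_j)$. Also, (a) and regularity imply that $\sign(y_1y_2)$ has conditional mean zero given $x$ and any one other feature. Let $M$ be a large integer.

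\paragraph{Tree type.}
Here, $h_F$ and $h_R$ are even in each variable. Let $L=Nq/2+1$. Let $\rho_0$ be the density of $\mathcal{N}(M,1)$, and let $\rho_l$ be the density of $\mathcal{N}(0,l^{-2})$ for $l\in[L]$. Set $\phi_0=1-1/M$, $\phi_l=1/(ML)$ for $l\in[L]$, and $\rho=\sum_l\phi_l\rho_l$.

The coefficient of $t^{2j}$ in $\sqrt{2\pi}\rho_l(t)$ is $l(-l^2/2)^j/j!$. For $l\in[L]$ and $0\le j<L$, these numbers form an invertible scaled Vandermonde matrix. Hence, for each $j<L$, a rational combination of the functions $\sqrt{2\pi}\rho_l(t)$ equals $t^{2j}+O(t^{2L})$. For $\mathbf{l}\in\{0,\dots,L\}^{d+1}$, write $\rho_{\mathbf{l}}(x)=\prod_j\rho_{l_j}(x_j)$ and $\phi_{\mathbf{l}}=\prod_j\phi_{l_j}$. Taking products and scaling by a small positive rational, we obtain algebraic $A_{\mathbf{l}},B_{\mathbf{l}}$ with $|A_{\mathbf{l}}|+|B_{\mathbf{l}}|<1$, and $c_0>0$, such that
\begin{align*}
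A(x)&:=\sum_{\mathbf{l}}\phi_{\mathbf{l}}A_{\mathbf{l}}\rho_{\mathbf{l}}(x)=c_0h_F(x)+O(|x|^{Nq+2}),\\
B(x)&:=\sum_{\mathbf{l}}\phi_{\mathbf{l}}B_{\mathbf{l}}\rho_{\mathbf{l}}(x)=c_0h_R(x)+O(|x|^{Nq+2}).
\end{align*}

The mixture $\cP$ has one component for each $\mathbf{l}$ and $\sigma\in\{\pm1\}^4$, with weight
\begin{align*}
\phi_{\mathbf{l}}\big(1+(A_{\mathbf{l}}+B_{\mathbf{l}}\sigma_1)\sigma_3\sigma_4\big)/16.
\end{align*}
In this component, $x$ has density $\rho_{\mathbf{l}}$, and independently $(y_1,y_2,z_1,z_2)\sim\mathcal{N}(M\sigma,I)$. The weights are positive, algebraic, and sum to one. Let $\zeta$ be the average of the densities of $\mathcal{N}(\pm M,1)$, and let $\psi(t)=\tanh(Mt)$, so that these two densities are $\zeta\cdot(1\pm\psi)$. Then, $\cP$ has density
\begin{align*}
\zeta(y_1)\zeta(y_2)\zeta(z_1)\zeta(z_2)\Big[\prod_j\rho(x_j)+\big(A(x)+B(x)\psi(y_1)\big)\psi(z_1)\psi(z_2)\Big].
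\end{align*}
Integrating out either $z_1$ or $z_2$ removes the second term, which gives the independence claims. As $M\to\infty$, both $\Pr[x\ge0]$ and $\chi$ tend to $1$. With $g=\sign(z_1z_2)$, the functions $W$ and $V$ are $\chi^2$ times the integrals of $A$ and $B$ over $\prod_j(-a_j,0)$, which gives (b). Finally,
\begin{align*}
\E[f\cdot\I_{C(a)}\mid y_2]=W(a),\qquad\E[f\cdot\I_{C(a)}\mid z_j]=W(a)|\psi(z_j)|/\chi.
\end{align*}
Both are uniformly $O(|a|^D)$, which gives (c).

\paragraph{Network type.}
Let all features be independent Gaussians of variance one, where each $x_j$ has mean $M$, the other means are zero, and $z\in\R^{Nq}$. Regularity and (a) hold for large $M$. By (\ref{eqn:F}), the number of monomials in $h_F$ and $h_R$ is bounded independently of $q$. Since $q$ is large, we can assign each its own orthant of $\R^{Nq}$. For a monomial $b\,a_{j_1}\cdots a_{j_e}$ and $x\in\cK$, consider the region where $z$ lies in the assigned orthant and
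\begin{align*}
|z_l|<|b|^{1/e}|x_{j_l}|\qquad\text{for }l=1,\dots,e.
\end{align*}
On this region, let $g=\sign(b)$ for a monomial of $h_F$, and $g=\sign(by_1)$ for a monomial of $h_R$. Elsewhere, let $g=\sign(y_1y_2)$.

Given $x\in\cK$, the probability of the region extends analytically in $x$, and equals
\begin{align*}
2^{-Nq}(2/\pi)^{e/2}\,|b|\prod_{l=1}^e|x_{j_l}|\,\big(1+O(|x|^2)\big).
\end{align*}
All monomials of $h_F$ have the same degree, as do all monomials of $h_R$. Integrating against $\prod_j\rho(x_j)=\rho(0)^{d+1}+O(|x|)$ therefore gives (b), with $\psi=\sign$.

Splits on $y_2$ have zero gain. Only the regions of $h_F$ contribute to $\E[f\cdot\I_{C(a)}\mid z_l]$. This function thus has expected absolute value $O(|a|^D)$, and for small $|a|$ it vanishes when $|z_l|\ge1$. For a threshold in $[-1,1]$, the denominator of (\ref{eqn:gain}) is bounded below. For any other threshold, the smaller child has signed mass zero, so the gain is at most $W(a)^2/(2m)$. This proves (c).

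Up to a null set, $\{f_\alpha=+1\}$ is a finite union of open polyhedra. Their defining inequalities have algebraic coefficients, apart from the $\alpha_j$ in constant terms. This union is the set where a maximum of minima of affine functions is positive, and that function is computed by a ReLU network of the required form.
\end{proof}

\subsection{Proof of the Description of Best Splits}

We now prove Lemma~\ref{lem:splits} for the pair from Lemma~\ref{lem:realize}.

\paragraph{The first $d+1$ splits.}
Consider a box $\{x_j>-\alpha_j\text{ for all }j\in I\}$, where $I\subsetneq\{0,\dots,d\}$. It suffices to show that every best split has positive gain and cuts some $x_j$ with $j\notin I$ at $-\alpha_j$. Below, $o(1)$ terms are uniform as $|\alpha|\to0$.

Given any one feature, the event $x\in\prod_j(-\alpha_j,0)$ has probability $o(1)$. Outside this event, $f$ is either $+1$ or $\sign(y_1y_2)$, according to the value of $x$. For a feature other than $x_j$ with $j\notin I$, the conditional mean of $f$ in the box is therefore a constant plus $o(1)$. All its splits have gain $o(1)$.

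For $j\notin I$, the conditional mean given $x_j$ is $1$ when $x_j\le-\alpha_j$, and is $b_I+o(1)$ otherwise, where $b_I=1-\Pr[x_0>0]^{d-|I|}<1$. Let $\pi_0=\Pr[x_j>-\alpha_j]$, which tends to a constant in $(0,1)$. Parametrize splits on $x_j$ by $\pi$, and write $\Delta(\pi)=(W'-\pi W)/m$. For $\pi\ge\pi_0$, we have $\Delta=-(1-\pi)(1-W/m)$. The gain is thus a positive multiple of $(1-\pi)/\pi$, and is bounded away from zero at $\pi_0$. For $\pi<\pi_0$, we have $\Delta(0)=0$ and $\Delta'=-(1-\pi_0)(1-b_I)+o(1)$ almost everywhere, so
\begin{align*}
(\log G)'=\frac{2+o(1)}{\pi}-\frac1\pi+\frac1{1-\pi}>0.
\end{align*}
Hence, the best threshold is exactly $-\alpha_j$. This proves part (a).

\paragraph{Later splits on $x$.}
Consider a state as in part (b), and write $a=ub$. For a threshold $t\ge0$ on $x_i$, the right child has signed mass zero. Its gain is $W^2\pi/(2m(1-\pi))$, which is largest at $t=0$. It therefore suffices to analyze thresholds $-us$ with $s\in[0,b_i]$.

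Let $\bar\rho(t)=\Pr[x_0>-t]$. In (\ref{eqn:gain}), we have
\begin{align*}
m=\prod_j\bar\rho(ub_j),\qquad\pi=\frac{\bar\rho(us)}{\bar\rho(ub_i)},\qquad W'=W(ub^{i\to s}).
\end{align*}
By Lemma~\ref{lem:realize}(b), the function $(W'-\pi W)/u^D$ is analytic in $(u,b,s)$. It vanishes at $s=b_i$, and equals $c_1(F(b^{i\to s})-F(b))$ at $u=0$. Also, $(1-\pi)/(u(b_i-s))$ is analytic, and equals $\rho(0)/\bar\rho(0)>0$ at $u=0$. Consequently, $G/u^{2D-1}$ extends analytically to a neighborhood of $\{0\}\times\{p^S\}\times[0,p_i^S]$. At $u=0$, it equals $c_3\Gamma_i(b,s)$, where $c_3>0$ does not depend on $i$.

Now use Lemma~\ref{lem:poly}, compactness, and the implicit function theorem. For small $u$ and $|\xi|$, no feature $x_i$ with $i\in S$ is best among the $x$ features. For each $i\notin S$, there is a unique best threshold $-us_i$, with gain $G_i$, and
\begin{align*}
s_i&=\theta(1+\mu(i,S)\xi_i)+O(\omega),\\
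G_i&=c_3\Gamma^*u^{2D-1}\big(1+(2D-1)\xi_i+O(\omega)\big).
\end{align*}
For small $c$, the separation hypothesis ensures that the largest $\xi_i$ gives the largest $G_i$. This split is a trim. If $i\ne0$, then its right child has $\xi_i'=s_i/\theta-1$. If $i=0$, then $S=[d]$, the new scale is $us_0$, and $1+\xi_j'=\theta(1+\xi_j)/s_0$ for $j\in[d]$. These are the updates in part (b).

\paragraph{Later splits on $y$ and $z$.}
The best split on $x$ has gain $\Theta(u^{2D-1})$. By Lemma~\ref{lem:realize}(c), no split on $y_2$ or $z$ is best when $c$ is small. For a threshold $t$ on $y_1$, let $\pi_{\min}=\min\{\pi,1-\pi\}$. Since $\psi(y_1)$ has mean zero and $|\psi|\le1$, the gain is
\begin{align*}
\frac{V(a)^2}{2m}\cdot\frac{\E\big[\psi(y_1)\I[y_1>t]\big]^2}{\pi(1-\pi)}\le\frac{V(a)^2}{2m}\cdot\frac{\pi_{\min}}{1-\pi_{\min}}.
\end{align*}
At $t=0$, it equals $\chi^2V(a)^2/(2m)$. Thus, the largest gain on $y_1$ is $\Theta(V(a)^2)$. If a split on $y_1$ is best overall, then $V(a)\ne0$ and $\pi_{\min}\ge\chi^2/(1+\chi^2)\ge1/2-\delta$, so it is an exit. This completes part (b).

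Finally, $a_1/a_0$ equals $1+\xi_1$ or $\theta(1+\xi_1)$, so $|R(a)|=\Theta(u^{D-\nu}\xi_1^{2\nu-1})$. Therefore,
\begin{align*}
\frac{|V(a)|}{u^{D-1/2}}=\Theta\Big((\xi_1^2/u)^{\nu-1/2}\Big)+O(u^{1/2}).
\end{align*}
Up to constant factors, the square of the left-hand side is the ratio of the best gain on $y_1$ to the best gain on $x$. For small enough $c$, this ratio is less than one when $\xi_1^2/u\le c$, and greater than one when $\xi_1^2/u\ge1/c$. This proves part (c). \qed

\end{document}
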